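# NODE LABELINGS, ORBITOPES, AND THE SIZE OF BRANCH-AND-CUT PROOFS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Orbitopes remove the color symmetry from the assignment formulation of the maximum $k$-colorable subgraph problem, but they require a labeling of the $n$ nodes. We ask by how much this choice can change the size of a smallest branch-and-cut proof of optimality when all split cuts are available. The factor is at most $2(n+1)^k$ for variable branching and $O(k!\,n^2k^2)$ for branching on general disjunctions.

We construct graphs with $O(k^5)$ nodes for which one labeling admits a cutting plane proof of polynomial size, while every labeling by nonincreasing degree requires size $2^{\Omega(k/\log k)}$ with variable branching and $2^{\Omega(k/\log^2k)}$ with general branching. On larger graphs, and for variable branching, the factor reaches $(k!)^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Thus, two labelings that both remove the color symmetry completely can differ by almost the order of the color group.

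## 1. INTRODUCTION

The assignment formulation of the maximum $k$-colorable subgraph problem is invariant under the $k!$ permutations of the colors. Intersecting it with the packing orbitope of Kaibel and Pfetsch [14] retains one solution from each orbit, namely the one whose colors first appear in increasing order. What "first" means depends on a labeling of the nodes.

Januschowski and Pfetsch [13] showed that the facets of the resulting polytope depend on this labeling. They suspected that it also matters for branch-and-cut, and suggested sorting the nodes by decreasing degree. This raises a quantitative question: *by what factor can a change of labeling increase the size of a smallest branch-and-cut proof?*

One might expect the factor to be small. All labelings leave the same number of solutions, and none improves the basic unweighted LP-bound by more than $2^{1-k}$, see [13]. Moreover, a smallest proof can adapt its branching decisions to the labeling, and cutting planes dispose of the obvious symmetric examples, such as complete graphs.

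We show that the factor can nevertheless be nearly as large as the group. On graphs whose size is polynomial in $k$, its worst case lies between $2^{\Omega(k/\log^2k)}$ and $2^{O(k\log k)}$, whether one branches on variables or on general disjunctions (Proposition 1 and Theorem 9). For variable branching, it reaches $(k!)^{1-\varepsilon}$ on graphs of superpolynomial size (Theorem 10). In both constructions, sorting by degree gives a slow labeling.

The graphs contain two $k$-cliques. Whichever is labeled first gives the colors their names, so the labeling selects a coordinate system. We hide a parity contradiction whose unknowns are linear functions in one system and bilinear functions in the other. As in [13], automorphisms of the graph are not exploited.

The paper is organized as follows. Section 2 contains the upper bounds. Section 3 describes the graphs and the fast labeling, and Section 4 develops a lower bound criterion for the slow labeling. Section 5 derives the two separations. One proof is deferred to the appendix.

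### 1.1. Related Work

Narodytska and Walsh [18] study alternative orderings for symmetry breaking in constraint programming. Anders, Codel, and Heule [2] transfer orbitopal fixing to SAT. Manrique and Szeider [17] measure large gains from breaking value symmetry, but none on pigeonhole instances, which cutting planes already solve.

It is known that symmetry rules can shorten proofs exponentially [15, 22], even for the clique-coloring formulas, which are hard for cutting planes [19]. Our construction is inspired by the familiar reduction of these formulas to the pigeonhole principle through products of variables. The question here differs in that the group and the proof system are fixed, and only the representatives change. We know of no earlier separation of this kind for branch-and-cut.

Lower bounds by interpolation are due to Pudlák [19] for Chvátal–Gomory cuts, to Dash [7] for split cuts, and to Gläser and Pfetsch [10] for general branching. We use the triangle dags of [9, 12]. Our criterion combines bottleneck counting [11], dag-like lifting [9], and the classical argument that moves the violated constraint of a parity formula through an expander [21].

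The use of sunflowers in Section 5.1 follows Lovett et al. [16] and de Rezende and Vinyals [8], and the dag bound proved there is a variant of theirs. Those lifting theorems need fewer pointers than pointer values. To approach $k!$, we need almost equally many, and we cannot lose a constant factor in the exponent. Section 5.2 achieves this by a linear-algebraic argument.

### 1.2. Notation and Basic Definitions

Let $G=(V,E)$ have $n>k\ge2$ nodes and weights $w\in\mathbb Z_{\ge0}^V$. Let $\mathrm{opt}$ be the largest weight of a $k$-colorable induced subgraph. To prove optimality is to show that the following polytope contains no integer point:
$$
Q:=\Big\{x\in\mathbb R_{\ge0}^{V\times[k]}:\ x_{uj}+x_{vj}\le1\ \ (uv\in E,\ j\in[k]),\ \ \sum_jx_{vj}\le1\ \ (v\in V),\ \ \sum_{v,j}w(v)x_{vj}\ge\mathrm{opt}+1\Big\}.
$$
The first two families are the *edge* and *packing inequalities*. For unit weights and $\mathrm{opt}=n-1$, all row sums equal 1 on $Q$.

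A *labeling* $\lambda$ is a linear order of $V$. The *orbitope* $\mathrm O^\lambda$ is the convex hull of the 0/1-matrices with at most one 1 per row whose columns, read in the order $\lambda$, are lexicographically nonincreasing. We put $Q^\lambda:=Q\cap\mathrm O^\lambda$. Thus, the complete description of the orbitope is available at no cost.

A *disjunction* is $\alpha^Tx\le\delta\ \vee\ \alpha^Tx\ge\delta+1$ with integral $\alpha$ and $\delta$. A *split cut* for a polytope $P$ is an inequality with integral data that is valid for both parts of $P$ under some disjunction. If the second part is empty, then $\alpha^Tx\le\delta$ is a *Chvátal–Gomory (CG) cut*.

**Definition 1.** A *branch-and-cut proof* for a polytope $P$ in the unit cube is a rooted tree of polytopes, called *subproblems*, with root $P$ and empty leaves. Every other subproblem has either one child, obtained by adding a split cut, or two children, obtained by fixing a variable to 0 and to 1. The *size* is the number of subproblems.

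We write $\mathrm{bc}(P)$ for the smallest size, $\mathrm{bc}^*(P)$ if branching on arbitrary disjunctions is allowed, and $\mathrm{cg}(P)$ if only CG cuts and no branchings are allowed.

Clearly $\mathrm{bc}^*\le\mathrm{bc}\le\mathrm{cg}$. A proof for $P$ also works for every polytope contained in $P$. Hence passing from $Q$ to $Q^\lambda$ increases none of these numbers.

## 2. LIMITS ON THE EFFECT OF THE LABELING

**Proposition 1.** *Let $\lambda$ and $\mu$ be labelings.*

1. *We have $\mathrm{bc}(Q^\mu)\le\mathrm{bc}(Q)\le2(n+1)^k\,\mathrm{bc}(Q^\lambda)$.*
2. *If the weights are 1, $\mathrm{opt}=n-1$, and $\lambda$ starts with a $k$-clique, then $\mathrm{bc}(Q^\mu)\le\mathrm{bc}(Q)\le2\,k!\,\mathrm{bc}(Q^\lambda)$.*
3. *We have $\mathrm{bc}^*(Q^\mu)\le\mathrm{bc}^*(Q)\le O(k!\,n^2k^2)\,\mathrm{bc}^*(Q^\lambda)$.*

*Proof.* (1) In each column, branch on the variables in the order $\lambda$ until a 1 is found or the column is exhausted. This yields $(n+1)^k$ leaves. The fixings of a leaf, together with the nonnegativity and packing inequalities, define a face of a product of simplices. All vertices of this face have the same first 1 in each column, so a single column permutation sorts them all. Since $Q$ is symmetric, the leaf is contained in a column-permuted copy of $Q^\lambda$. Attach the permuted proof for $Q^\lambda$.

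(2) Branch on the colors of the first $k$ nodes. Row sums equal 1, and edge inequalities exclude colors that are already used. We therefore obtain $k!$ leaves, in each of which the first $k$ rows form a fixed permutation matrix. Conclude as in (1).

Part (3) is proved in the appendix. □

## 3. GRAPHS WITH TWO REFERENCE CLIQUES

All weights in Sections 3–5 equal 1.

### 3.1. The Construction

**Definition 2.** A *parity system* has unknowns $z_i\in\Sigma_i$ for $i\in[\nu]$, with $|\Sigma_i|=q\ge2$, and $M\ge5$ constraints
$$\sum_{i\in B_c}f_{ci}(z_i)\in A_c\qquad(c\in[M]).$$
Here $|B_c|=b\ge2$ and $f_{ci}:\Sigma_i\to\{-2,\dots,2\}$. We require the following.

- The finite set $A_1$ consists of odd integers, and the finite sets $A_2,\dots,A_M$ consist of even integers.
- The sum $\sum_{c:\,i\in B_c}f_{ci}(\sigma)$ is even for all $i$ and all $\sigma\in\Sigma_i$.
- For each $c$, some assignment is *$c$-critical*, i.e., it satisfies all constraints other than $c$.

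Adding up the constraints shows that a parity system has no solution.

Fix a parity system and an integer $m\ge\max\{\nu,M,q\}$, and let $k:=m+q$. The pairs $(i,j)\in[\nu]\times[m]$ are called *cells*. A *conflict* $\gamma$ consists of a constraint $c$, an injection $\beta:B_c\to[m]$, and values $(\sigma_i)_{i\in B_c}$ that violate $c$. Let $\Gamma$ be the set of conflicts.

The graph $G$ contains a $k$-clique $K=S\cup T$, where $S=\{s_1,\dots,s_m\}$ and $T=\{t_1,\dots,t_q\}$. Every other node has a *list*, which is a subset of $K$, and is adjacent to exactly those nodes of $K$ that are not in its list. The table gives these nodes and all further edges. In it, $(i,j)$ ranges over the cells, $\gamma$ ranges over $\Gamma$, and $S_\gamma:=\{s_{\beta(i)}:i\in B_c\}$.

| node | list | joined to |
|---|---|---|
| $u_i$ for $i\in[m]$ | $S$ | all $u_{i'}$ with $i'\ne i$ |
| $g_{ij}$ | $\{s_j,t_1\}$ | $u_i$ |
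| $h_{ij}$ | $\{s_j,t_1\}$ | $g_{ij}$ |
| $a_\gamma$ | $S_\gamma\cup\{t_1\}$ | $h_{i\beta(i)}$ for $i\in B_c$ |
| $p_{ij}^\sigma$ for $\sigma\in\Sigma_i$ | $\{s_j,t_1,\dots,t_{q-1}\}$ | all $p_{ij}^{\sigma'}$ with $\sigma'\ne\sigma$ |
| $o_\gamma$ | $S_\gamma\cup\{t_2\}$ | $p_{i\beta(i)}^{\sigma_i}$ for $i\in B_c$ |
| $v_\gamma$ | $\{t_1,t_2\}$ | $a_\gamma$ and $o_\gamma$ |

The second reference clique is $\{u_1,\dots,u_m\}\cup T$. We have
$$|\Gamma|\le n\le2k+\nu m(q+2)+3M(mq)^b.\tag{1}$$

Let $\Pi$ be the set of injections $\pi:[\nu]\to[m]$. We regard $\pi$ also as a set of $\nu$ cells, and we fix an extension $\bar\pi$ to a permutation of $[m]$. Let $Y$ be the set of *tables* $y$, which have an entry $y_{ij}\in\Sigma_i$ in every cell. A pair $(\pi,y)$ determines the assignment $z_i:=y_{i\pi(i)}$. We say that the pair violates $c$, or is $c$-critical, if this holds for its assignment.

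Each pair defines a color assignment $\xi(\pi,y)$ to all nodes. Colors are named after the nodes of $K$, and each node of $K$ receives its own color. The other nodes are colored as follows.

- Node $u_i$ gets $s_{\bar\pi(i)}$. The nodes $(g_{ij},h_{ij})$ get $(t_1,s_j)$ if $\pi(i)=j$, and $(s_j,t_1)$ otherwise.
- Node $a_\gamma$ gets $t_1$ if $\pi$ extends $\beta$. Otherwise it gets $s_{\beta(i)}$ for the least $i\in B_c$ with $\pi(i)\ne\beta(i)$.
- Node $p_{ij}^{y_{ij}}$ gets $s_j$. The other nodes $p_{ij}^\sigma$ get $t_1,\dots,t_{q-1}$ in a fixed order.
- The nodes $(o_\gamma,v_\gamma)$ get $(t_2,t_1)$ if $y_{i\beta(i)}=\sigma_i$ for all $i\in B_c$. Otherwise they get $(s_{\beta(i)},t_2)$ for the least $i$ at which this fails.

Every node receives a color from its list. Checking the edges in the table, and using that each $\beta$ is injective, gives two properties.

**(P1)** The color of each node depends only on $\pi$ or only on $y$.

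**(P2)** Only edges $a_\gamma v_\gamma$ can be monochromatic, and only in color $t_1$. This happens exactly if $\pi$ extends $\beta$ and $y_{i\pi(i)}=\sigma_i$ for all $i\in B_c$. In particular, there is one monochromatic edge per violated constraint.

**Lemma 2.** *We have $\mathrm{opt}=n-1$, and every labeling by nonincreasing degree starts with $K$.*

*Proof.* A critical pair yields a single monochromatic edge, so $\mathrm{opt}\ge n-1$.

Suppose that $G$ has a proper $k$-coloring. Then each node has a color from its list. The colors of the nodes $u_i$ define some $\pi\in\Pi$. In each cell, exactly one node $p_{ij}^\sigma$ has color $s_j$, which defines a table $y$. The pair $(\pi,y)$ violates some constraint $c$; let $\gamma$ be the resulting conflict. For $i\in B_c$, node $g_{i\pi(i)}$ has color $t_1$, so $h_{i\pi(i)}$ has color $s_{\pi(i)}$. Hence $a_\gamma$ has color $t_1$. Likewise, $o_\gamma$ has color $t_2$, and no color remains for $v_\gamma$.

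Each node of $K$ is adjacent to all $v_\gamma$, to all $o_\gamma$, or to all $a_\gamma$. Its degree is therefore at least $k-1+|\Gamma|$. Every other node has degree at most $k-1+\max\{m,|\Gamma|/m\}$. Since $|\Gamma|\ge m(m-1)>m$, the second statement follows. □

### 3.2. The Fast Labeling

An *enumerative proof* is a tree in which a subproblem selects a linear form with integer coefficients, together with an interval containing all values of this form on the subproblem. It has one child for each integer in the interval, obtained by fixing the form to that value. In a leaf, either the polytope is empty or the interval contains no integer. Dadush and Tiwari [6, Theorem 1.4] show that an enumerative proof with $s$ subproblems yields a refutation by at most $2s-1$ CG cuts. Refuting parity systems by enumeration goes back to Beame et al. [3].

**Lemma 3.** *If $\lambda$ starts with $u_1,\dots,u_m,t_1,\dots,t_q$, then*
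$$\mathrm{cg}(Q^\lambda)=O\Big(nk^2+Mb\,(mq)^b\prod_c|A_c|\Big).$$

*Proof.* A clique inequality on $r$ nodes can be derived by fewer than $r$ CG cuts. Indeed, adding $l-2$ copies of $x_1+\dots+x_{l-1}\le1$ to the inequalities $x_i+x_l\le1$ for $i<l$ gives $(l-1)(x_1+\dots+x_l)\le2l-3$.

Using $O(nk^2)$ cuts, we derive in every column the inequalities of the following cliques:

- the clique $K$;
- each node $v\notin K$ together with its neighbors in $K$;
- for each cell, the $q$ nodes $p_{ij}^\sigma$ together with their $k-q$ neighbors in $K$.

Let $R$ be the resulting polytope, and let $x\in R$.

On the orbitope, all entries above the main diagonal vanish. By the edge inequalities and the row sums, the first $k$ rows of $x$ therefore form the identity matrix. On a $k$-clique whose inequalities have been derived, each column sums to exactly 1. Comparing the above cliques with $K$ gives
$$x_{vr}\le\sum_{v'\in\operatorname{list}(v)}x_{v'r}\qquad(v\notin K,\ r\in[k]),\tag{2}$$
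and, for every cell $(i,j)$,
$$\sum_\sigma x_{p_{ij}^\sigma,\,i}=x_{s_j,\,i},\qquad\sum_{j'=1}^mx_{s_{j'},\,i}=1.\tag{3}$$

**Claim 1.** *Let $(\sigma_i)_{i\in B_c}$ violate $c$, and let $\beta:B_c\to[m]$ be any map. Then no $x\in R$ satisfies $x_{p_{i\beta(i)}^{\sigma_i},\,i}=1$ for all $i\in B_c$.*

*Proof.* For such an $x$, (3) gives $x_{s_{\beta(i)},\,i}=1$. Thus $\beta$ is injective, and we have a conflict $\gamma$.

By (2), the rows of $g_{i\beta(i)}$ and $h_{i\beta(i)}$ are supported on the columns $i$ and $m+1$. Since $x_{u_i,i}=1$, the first of these rows has its 1 in column $m+1$, and the second has it in column $i$. The row of $a_\gamma$ is supported on $B_c\cup\{m+1\}$, so $x_{a_\gamma,m+1}=1$. In the same way, $x_{o_\gamma,m+2}=1$. The row of $v_\gamma$ is supported on $\{m+1,m+2\}$ and must therefore vanish, a contradiction. □

Consider the integral forms
$$F_c(x):=\sum_{i\in B_c}\ \sum_{j,\sigma}f_{ci}(\sigma)\,x_{p_{ij}^\sigma,\,i}.$$
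By (3), for each $i$ the $mq$ variables $x_{p_{ij}^\sigma,\,i}$ sum to 1. Hence $|F_c|\le2b$ on $R$. We enumerate the values of $F_1,\dots,F_M$ in turn.

Whenever the value of $F_c$ is not in $A_c$, we close the subproblem by branching on which of the $mq$ variables equals 1, for each $i\in B_c$. All $(mq)^b$ resulting leaves are empty. If the selected values violate $c$, this follows from Claim 1. Otherwise they contradict the value of $F_c$.

At most $\prod_c|A_c|$ subproblems survive on each level. After the last level, $\sum_cF_c$ is fixed to an odd number, whereas $\frac12\sum_cF_c$ has integer coefficients. The remaining subproblems are thus leaves of an enumerative proof, and the theorem of Dadush and Tiwari gives the bound. □

## 4. THE SLOW LABELING

In this section, $\mu$ is any labeling that starts with $K$. We name the columns after the nodes of $K$, in this order, and regard $\xi(\pi,y)$ as a 0/1-matrix. Its first $k$ rows form the identity, so it lies in $\mathrm O^\mu$. By (P2), the only inequalities of $Q^\mu$ that it can violate are
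$$x_{a_\gamma t_1}+x_{v_\gamma t_1}\le1\qquad(\gamma\in\Gamma).\tag{4}$$

### 4.1. Triangle Dags

**Definition 3** (see [9, 12])**.** A *triangle* is a set $\{(\pi,y)\in\Pi\times Y:\varphi(\pi)>\psi(y)\}$, where $\varphi$ and $\psi$ are real functions. It is *initial* if there is one constraint that all of its pairs violate. A *triangle dag* of length $L$ is a sequence of triangles $\Delta_1,\dots,\Delta_L=\Pi\times Y$, each of which is initial or contained in the union of at most two earlier ones.

A *monotone real circuit* has gates of fan-in two that compute nondecreasing real functions. We use the following result of Gläser and Pfetsch.

**Theorem 4** ([10, Theorem 4])**.** *Suppose that the system $Ax'+C\zeta\le a$, $Bx''+D\zeta\le a'$ in $N$ binary variables, with $C\ge0$ and $D\le0$, is refuted by a branch-and-bound tree with general disjunctions and $s$ leaves. Then a monotone real circuit of size $2^{O(\log N\cdot\log(Ns))}$ separates the vectors $\zeta$ for which the first subsystem has a binary solution from those for which the second has one. That is, it outputs 0 on one of these sets and 1 on the other.*

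**Lemma 5.** *The smallest length $L$ of a triangle dag satisfies*
$$L=O\big(nk\cdot\mathrm{bc}(Q^\mu)\big)\qquad\text{and}\qquad\log L=O\big(\log n\cdot\log(n\cdot\mathrm{bc}^*(Q^\mu))\big).$$

*Proof.* Consider a proof with variable branching. For a subproblem $P$, let $X_P$ be the set of pairs for which $\xi(\pi,y)$ satisfies the variable fixings leading to $P$. By (P1), this is a product set.

For an inequality $I$, let $\Delta(P,I)$ consist of the pairs in $X_P$ for which $\xi(\pi,y)$ violates $I$. By (P1), violation is a condition of the form $\varphi(\pi)>\psi(y)$. Making $\varphi$ very small and $\psi$ very large outside the factors of $X_P$ shows that $\Delta(P,I)$ is a triangle.

Going down the tree, we append $\Delta(P,I)$ for each cut $I$ added at $P$. Let $I'$ be a defining inequality of $P$. If $I'$ is an inequality of $Q^\mu$ or a fixing, then $\Delta(P,I')$ is initial, possibly empty. If $I'$ is an earlier cut, then $\Delta(P,I')$ is contained in a triangle that has already been appended. Moreover, a point that violates a sum of two inequalities violates one of them.

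By the theorems of Helly and Farkas, for each side of the disjunction of $I$ there is a nonnegative combination of at most $nk+1$ defining inequalities that implies $I$ on that side. Call these combinations $I_1$ and $I_2$. Since $\xi(\pi,y)$ is integral,
$$\Delta(P,I)\subseteq\Delta(P,I_1)\cup\Delta(P,I_2).$$
Thus each cut costs $O(nk)$ triangles.

At a leaf $P$, we derive the triangle of $0\le-1$ in the same way. This triangle is $X_P$. Finally, going up the tree, each $X_P$ is the union of the corresponding sets of its children, and the root gives $\Pi\times Y$. This proves the first bound.

Now consider a proof with general branching. Each cut $\alpha^Tx\le\delta$ can be replaced by the branching $\alpha^Tx\le\delta\vee\alpha^Tx\ge\delta+1$, whose second child is closed by one further branching. This gives a tree without cuts that has $O(\mathrm{bc}^*(Q^\mu))$ leaves.

Write $\xi(\pi,y)=(\xi'(y),\xi''(\pi))$, where $\xi'$ consists of the rows of the nodes $p_{ij}^\sigma$, $o_\gamma$, and $v_\gamma$. Consider the system
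$$
\begin{aligned}
&x'\in\operatorname{conv}\{\xi'(y):y\in Y\},&&x'_{v_\gamma t_1}+\zeta_\gamma\le1\quad(\gamma\in\Gamma),\\
&x''\in\operatorname{conv}\{\xi''(\pi):\pi\in\Pi\},&&x''_{a_\gamma t_1}-\zeta_\gamma\le0\quad(\gamma\in\Gamma).
\end{aligned}
$$
For every real solution, $(x',x'')$ is a convex combination of the matrices $\xi(\pi,y)$ and satisfies (4). It therefore lies in $Q^\mu$, so our tree refutes this system. Apply Theorem 4 with $N\le nk+n$.

The first subsystem is solvable for $\zeta=\mathbf0$, and the second for $\zeta=\mathbf1$. By monotonicity, the circuit therefore outputs 0 on all vectors $\zeta(y):=(1-\xi'_{v_\gamma t_1}(y))_\gamma$ and 1 on all vectors $\zeta(\pi):=(\xi''_{a_\gamma t_1}(\pi))_\gamma$.

To a gate that computes the function $\chi$, assign the triangle $\{(\pi,y):\chi(\zeta(\pi))>\chi(\zeta(y))\}$. Input gates give initial triangles by (P2). By monotonicity, the triangle of any other gate is covered by those of its two inputs. The output gate gives $\Pi\times Y$. □

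*Remark 6.* The first bound remains true if we add to $Q^\mu$, at no cost, any inequalities whose validity for sorted colorings uses at most one of the edges $a_\gamma v_\gamma$ each. Their triangles are initial. Since the nodes $v_\gamma$ are pairwise nonadjacent, this covers all clique inequalities and all clique shifted column inequalities of [13].

### 4.2. A Lower Bound Criterion

All probabilities below refer to a uniformly random table $y$. The following notion describes families of injections within which the violated constraint can be moved.

**Definition 4.** A nonempty family $\mathcal F\subseteq\Pi$ is *flexible on* $C\subseteq[M]$ if $|C|\ge\frac45M$ and the following holds. For all $\pi\in\mathcal F$, all $c,c^*\in C$, and all $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/2$, the event
$$(\pi,y)\text{ is }c\text{-critical, but no }(\pi',y)\text{ with }\pi'\in\mathcal F'\text{ is }c^*\text{-critical}\tag{5}$$
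has probability at most $m^{-4\nu}$. A family is *flexible* if it is flexible on some set $C$.

**Lemma 7.** *Let $\rho\ge1$. If every subset of $\Pi$ with more than $\rho$ elements contains a flexible family, then every triangle dag has length at least $|\Pi|/\rho$.*

*Proof.* Suppose that a triangle dag has length $L<|\Pi|/\rho$, and let $\Delta_\ell$ be given by $\varphi_\ell$ and $\psi_\ell$. We define sets $\Pi=\Pi_0\supseteq\dots\supseteq\Pi_L$ and, for each $\ell\ge1$ and $\pi\in\Pi_\ell$, a set $C_\ell(\pi)$ of at least $\frac45M$ constraints.

If $\Delta_\ell$ is initial for the constraint $c$, let $\Pi_\ell:=\Pi_{\ell-1}$ and $C_\ell(\pi):=[M]\setminus\{c\}$.

Otherwise, $\Delta_\ell\subseteq\Delta_{\ell'}\cup\Delta_{\ell''}$ for some $\ell',\ell''<\ell$. Let $\Pi_\ell$ consist of all $\pi$ that minimize $\varphi_\ell$ over some flexible family $\mathcal F\subseteq\Pi_{\ell-1}$. For each such $\pi$, fix one such family, and let $C_\ell(\pi)$ be a set on which it is flexible.

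For every $\pi'\in\mathcal F$, the set $C_{\ell'}(\pi')\cap C_{\ell''}(\pi')$ misses at most $\frac25M\le\frac12|C_\ell(\pi)|$ constraints. By averaging, we can fix $c^*\in C_\ell(\pi)$ such that
$$\mathcal F':=\{\pi'\in\mathcal F:\ c^*\in C_{\ell'}(\pi')\cap C_{\ell''}(\pi')\}$$
contains at least half of $\mathcal F$.

None of these choices depends on the random table. Call $y$ *exceptional* if (5) occurs for some non-initial $\Delta_\ell$, some $\pi\in\Pi_\ell$, and some $c\in C_\ell(\pi)$, with the chosen $c^*$ and $\mathcal F'$. This has probability at most $L\,|\Pi|\,M\,m^{-4\nu}<m^{-\nu}$.

**Claim 2.** *Suppose that $y$ is not exceptional, $\pi\in\Pi_\ell$, and $(\pi,y)$ is $c$-critical for some $c\in C_\ell(\pi)$. Then $(\pi,y)\notin\Delta_\ell$.*

*Proof.* We use induction on $\ell$. The statement is clear for initial triangles. Otherwise, some pair $(\pi',y)$ with $\pi'\in\mathcal F'$ is $c^*$-critical. By induction, this pair lies in neither $\Delta_{\ell'}$ nor $\Delta_{\ell''}$, and hence not in $\Delta_\ell$. Therefore $\varphi_\ell(\pi)\le\varphi_\ell(\pi')\le\psi_\ell(y)$. □

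The set $\Pi_{\ell-1}\setminus\Pi_\ell$ contains no flexible family, since a minimizer of $\varphi_\ell$ over such a family would belong to $\Pi_\ell$. It thus has at most $\rho$ elements, and so $\Pi_L\ne\varnothing$.

Choose $\pi\in\Pi_L$ and $c\in C_L(\pi)$. The pair $(\pi,y)$ is $c$-critical with probability at least $q^{-\nu}\ge m^{-\nu}$. Hence it is $c$-critical for some $y$ that is not exceptional. Claim 2 now contradicts $\Delta_L=\Pi\times Y$. □

## 5. SEPARATING THE TWO LABELINGS

### 5.1. Graphs of Polynomial Size

We need the robust sunflower lemma of Alweiss et al. [1], in the sharper form due to Rao [20].

**Theorem 8** (see [4, Theorem 3])**.** *There is a constant $B$ with the following property. Let $\ell\ge2$, $0<\epsilon\le\frac12$, and $r\ge B\log(\ell/\epsilon)$. Consider a family of at least $r^\ell$ sets of size $\ell$ in which every nonempty set $J$ is contained in at most $r^{\ell-|J|}$ members. Then a uniformly random subset of the ground set contains a member with probability greater than $1-\epsilon$.*

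**Theorem 9.** *For every sufficiently large $k$, there is an unweighted graph with $n=O(k^5)$ nodes and a labeling $\lambda$ such that $\mathrm{cg}(Q^\lambda)=O(k^7)$, whereas every labeling $\mu$ by nonincreasing degree satisfies*
$$\mathrm{bc}(Q^\mu)\ge2^{\Omega(k/\log k)}\qquad\text{and}\qquad\mathrm{bc}^*(Q^\mu)\ge2^{\Omega(k/\log^2k)}.$$

*Proof.* Let $m:=k-2$. Let $M$ be the largest even integer not exceeding $c_0m/\log m$, where $c_0>0$ is a small constant. By [5], there is a cubic graph $H$ on $[M]$ in which every set $C$ of at most $M/2$ nodes is left by at least $|C|/6$ edges.

Introduce a binary unknown for every edge and every node of $H$, and impose
$$\sum_{e\ni c}z_e-2z_c=\begin{cases}1&\text{if }c=1,\\0&\text{otherwise}\end{cases}\qquad(c\in[M]).$$
Thus $\nu=5M/2\le m/2$, $q=2$, $b=4$, and $|A_c|=1$.

In a $c$-critical assignment, the edge sum at $c$ has the wrong parity. We can therefore make the assignment $c^*$-critical by flipping the edges of any path from $c$ to $c^*$ and resetting the node unknowns on this path. Since the zero assignment is 1-critical and $H$ is connected, we have a parity system. Let $G$ be its graph. The bounds on $n$ and $\mathrm{cg}(Q^\lambda)$ follow from (1) and Lemma 3.

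**Claim 3.** *Every $\mathcal A\subseteq\Pi$ with $|\mathcal A|>(m/4)^\nu$ contains a flexible family.*

*Proof.* Let $\kappa:=2^{-900}m$. For a set $\alpha$ of cells, let $\mathcal A_\alpha:=\{\pi\in\mathcal A:\alpha\subseteq\pi\}$. Choose $\alpha$ to maximize $|\mathcal A_\alpha|\,\kappa^{|\alpha|}$, and put $\mathcal F:=\mathcal A_\alpha$. Then every set $J$ of cells disjoint from $\alpha$ lies in at most $\kappa^{-|J|}|\mathcal F|$ members of $\mathcal F$. Moreover,
$$(m/4)^\nu<|\mathcal A|\le|\mathcal F|\,\kappa^{|\alpha|}\le m^\nu\,2^{-900|\alpha|},$$
so $|\alpha|<M/180$.

Call the unknowns in the domain of $\alpha$ *fixed* and all others *free*. Delete from $H$ all fixed edges and all edges at fixed nodes. These are fewer than $M/60$ edges. By expansion, the components with at most $M/2$ nodes together contain at most $6\cdot2\cdot M/60=M/5$ nodes. Hence there is a component $C$ with $|C|\ge\frac45M$. All of its nodes and edges are free.

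Let $\mathcal F'$ contain at least half of $\mathcal F$, and put $r:=\kappa/4$. For large $m$, we have $|\mathcal F'|\le m^\nu\le r^{2\nu}$. Take $\lceil r^{2\nu}/|\mathcal F'|\rceil$ copies of each set $\pi'\setminus\alpha$ with $\pi'\in\mathcal F'$, and fill each copy up to size $2\nu$ with new elements of its own.

The resulting family has between $r^{2\nu}$ and $2r^{2\nu}$ members. A nonempty set $J$ of cells lies in at most $2r^{2\nu}\cdot2\kappa^{-|J|}\le r^{2\nu-|J|}$ of them. A set containing a new element lies in at most one. If $c_0$ is small enough, Theorem 8 thus applies with $\ell=2\nu$ and $\epsilon=m^{-5\nu}$.

For given values $z_i^*$ of the free unknowns, the cells $(i,j)$ with $i$ free and $y_{ij}=z_i^*$ form a uniformly random set. Consequently, with probability at least $1-2^\nu m^{-5\nu}\ge1-m^{-4\nu}$, every assignment to the free unknowns is produced by some pair $(\pi',y)$ with $\pi'\in\mathcal F'$.

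For such a table, let $(\pi,y)$ be $c$-critical, where $\pi\in\mathcal F$ and $c,c^*\in C$. Flipping a path in $C$ gives a $c^*$-critical assignment that differs only in free unknowns. All members of $\mathcal F$ agree on the fixed unknowns, so this assignment is produced by some $\pi'\in\mathcal F'$. Thus (5) does not occur. □

Since $|\Pi|\ge(m/2)^\nu$, Lemma 7 shows that every triangle dag has length at least $2^\nu=2^{\Omega(k/\log k)}$. Lemmas 2 and 5 complete the proof. □

### 5.2. Reaching the Order of the Group

**Theorem 10.** *Let $0<\varepsilon<1$. For every sufficiently large $k$, there is an unweighted graph with $n\le(k!)^\varepsilon$ nodes and $\mathrm{opt}=n-1$, and a labeling $\lambda$ starting with a $k$-clique, such that*
$$\mathrm{cg}(Q^\lambda)\le n^2\qquad\text{and}\qquad\mathrm{bc}(Q^\mu)\ge(k!)^{1-\varepsilon}$$
*for every labeling $\mu$ by nonincreasing degree.*

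Since $\varepsilon$ is arbitrary, the factor $2\,k!$ in Proposition 1(2) cannot be replaced by $(k!)^a\operatorname{poly}(n)$ for any constant $a<1$.

*Proof.* Put $\delta:=\varepsilon/4$. Choose integers $d\ge2$ with $(4/5)^{d-1}\le\delta$ and $M\ge d/\delta$. Let $q:=2^{d-1}$ and $\theta:=\binom Md$. These numbers are constants. Let $m:=k-q$, $\tau:=\lfloor m/\theta\rfloor$, and $\nu:=\theta\tau$.

Partition the $\nu$ unknowns into *groups* of size $\tau$, one for each $d$-element set $e\subseteq[M]$. For $i$ in the group of $e$, let $\Sigma_i$ be the set of subsets of $e$ of even size. We regard $\Sigma_i$ as a subspace of $\mathbb F_2^M$, whose unit vectors we denote by $\mathbf e_c$.

Constraint $c$ requires the number of $i$ with $c\in z_i$ to be odd if $c=1$ and even otherwise. It involves $b=\nu d/M\le\delta m$ unknowns, and we take $A_c\subseteq\{0,\dots,b\}$. An assignment is $c$-critical if and only if $\sum_iz_i=\mathbf e_1+\mathbf e_c$. This can be achieved for every $c$, so we have a parity system. Let $G$ be its graph.

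By (1), we have $n\le m^{(\delta+o(1))m}$. Half of the assignments to $B_c$ violate $c$, so $n\ge|\Gamma|\ge\frac12(mq/2)^b$. Since $b=\Theta(m)$, Lemma 3 gives $\mathrm{cg}(Q^\lambda)\le2^{O(m)}n\le n^2$ for large $m$.

We now verify the hypothesis of Lemma 7 for $\rho:=m^{2\delta\nu}$. Start with a family $\mathcal A\subseteq\Pi$ with $|\mathcal A|>\rho$, and call all groups *free*. Suppose that more than an $m^{-\delta\tau}$ fraction of the current family has the same restriction to some free group. Then pass to these members and call the group *fixed*. Repeat this as long as possible.

The final family $\mathcal F$ has more than $\rho\,m^{-\delta\nu}=m^{\delta\nu}$ members, and they agree on all fixed groups. Hence more than $\delta\theta$ groups are free.

The sets $e$ of the free groups form a hypergraph on $[M]$. If all of its components $C$ had fewer than $\frac45M$ nodes, the fraction of free groups would be at most
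$$\sum_C(|C|/M)^d\le(4/5)^{d-1}\le\delta.$$
So there is a component $C$ with $|C|\ge\frac45M$. We show that $\mathcal F$ is flexible on $C$.

Let $W\subseteq\mathbb F_2^M$ be the sum of the spaces $\Sigma_i$ over all unknowns $i$ in free groups. It contains $\mathbf e_c+\mathbf e_{c^*}$ for all $c,c^*\in C$. The set $Y$ of tables is a vector space over $\mathbb F_2$, and each $\pi'\in\Pi$ defines a surjective linear map
$$\Psi_{\pi'}:Y\to W,\qquad y\mapsto\sum_{i\text{ free}}y_{i\pi'(i)}.$$
Fix $\pi_0\in\mathcal F$ and a family $\mathcal F'$ that contains at least half of $\mathcal F$. Put $N:=\lceil2^{M+2}m\ln m\rceil$.

**Claim 4.** *For large $m$, there are $\pi_1,\dots,\pi_N\in\mathcal F'$ such that $(\Psi_{\pi_0},\dots,\Psi_{\pi_N}):Y\to W^{N+1}$ is surjective.*

*Proof.* Suppose that $\pi_0,\dots,\pi_{l-1}$ with $l\le N$ have been chosen so that their joint map is surjective. Let $X$ be the subspace of the dual space $Y^*$ spanned by the functionals $\omega\circ\Psi_{\pi_{l'}}$ with $\omega\in W^*$ and $l'<l$. Then $\dim X\le NM$. By duality, it suffices to find $\pi'\in\mathcal F'$ such that $\omega\circ\Psi_{\pi'}\notin X$ for all $\omega\ne0$.

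An element of $Y^*$ has one component in each cell. By Gaussian elimination, there is a set $J$ of at most $NM$ cells such that each element of $X$ is determined by its components in $J$.

Fix $\omega\ne0$. The component of $\omega\circ\Psi_{\pi'}$ in the cell $(i,j)$ is $\omega|_{\Sigma_i}$ if $i$ is free and $\pi'(i)=j$, and it is zero otherwise. The components in $J$ thus depend only on the set $J\cap\pi'$, which has at most $m$ elements. Hence the number of elements of $X$ of the form $\omega\circ\Psi_{\pi'}$ is at most
$$\sum_{s\le m}\binom{NM}s\le(3NM/m)^m=2^{O(m\log\log m)}.$$

On the other hand, $\omega$ is nonzero on the common space $\Sigma_i$ of some free group. Therefore $\omega\circ\Psi_{\pi'}$ determines the restriction of $\pi'$ to that group. By the construction of $\mathcal F$, each functional arises from at most $m^{-\delta\tau}|\mathcal F|$ members $\pi'\in\mathcal F$.

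Summing over $\omega$, the fraction of unsuitable members of $\mathcal F$ is at most $2^M\cdot2^{O(m\log\log m)}\cdot m^{-\delta\tau}$. Since $\tau=\Theta(m)$, this is less than $\frac12$ for large $m$. So $\mathcal F'$ contains a suitable member. □

By Claim 4, the differences $\Psi_{\pi_l}(y)-\Psi_{\pi_0}(y)$ for $l\in[N]$ are independent and uniform in $W$. If $(\pi_0,y)$ is $c$-critical and the $l$th difference equals $\mathbf e_c+\mathbf e_{c^*}$, then $(\pi_l,y)$ is $c^*$-critical. The event (5) therefore has probability at most
$$(1-2^{-M})^N\le m^{-4m}\le m^{-4\nu},$$
and $\mathcal F$ is flexible.

Since $|\Pi|\ge m!/\theta!$, Lemmas 2, 5, and 7 yield
$$\mathrm{bc}(Q^\mu)=\Omega\Big(\frac{m!}{m^{2\delta m}\,nk}\Big)\ge m^{(1-3\delta-o(1))m}.$$
As $k!=m^{(1+o(1))m}$ and $\varepsilon=4\delta$, the theorem follows. □

*Remark 11.* After a polynomial enlargement, almost all labelings are slow. For each node $v\in K$, add $k^2n$ new nodes with list $\{v\}$ and no further edges. In a uniformly random labeling, with probability at least $1-1/k$, each of these $k$ classes has a member that precedes all old nodes. Naming the columns in the order in which the classes first appear then places every $\xi(\pi,y)$ in the orbitope. Hence Lemma 5 applies to this labeling. The fast proof of Lemma 3 is unaffected.

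## 6. CONCLUSION

Removing the color symmetry completely does not determine how hard the remaining problem is. The labeling alone can decide between a polynomial cutting plane proof and exponential branch-and-cut proofs. For variable branching, it can account for a factor of $(k!)^{1-\varepsilon}$. In our examples, the fast labeling uses only the fixing of the variables above the diagonal, whereas the slow labeling remains slow with the complete orbitope.

These are worst-case statements about smallest proofs. They do not say that a solver will find the short proof, or that sorting by degree is poor on typical instances. It remains open whether a factor of $(k!)^{\Omega(1)}$ occurs on graphs of polynomial size, or with general branching. It is also open whether the bound in Proposition 1(1) can be lowered to $k!\operatorname{poly}(n)$.

## APPENDIX A. OMITTED PROOF

*Proof of Proposition 1(3).* Number the nodes $1,\dots,n$ according to $\lambda$, and write $\langle r,j\rangle$ for the position $(r+j-1,j)$. By [14], the orbitope is described by the nonnegativity and packing inequalities, the equations $x_{vj}=0$ for $v<j$, and the *shifted column inequalities* $x(B)-x(S)\le0$. Here
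$$S=\{\langle1,c_1\rangle,\dots,\langle\eta,c_\eta\rangle\}\qquad\text{with }c_1\le\dots\le c_\eta<j,$$
and $B$ consists of $\langle\eta,j\rangle$ and the positions to its right.

Let $\ell_j(x):=\sum_v2^{n-v}x_{vj}$. Sort the columns by insertion, branching on the disjunctions $\ell_j-\ell_{j'}\le-1\ \vee\ \ell_j-\ell_{j'}\ge0$. This gives $k!$ leaves. Up to a column permutation, each leaf is contained in
$$Q':=Q\cap\{\ell_1\ge\dots\ge\ell_k\}.$$
It suffices to show that $\mathrm{bc}^*(Q')=O(n^2k^2s)$, where $s:=\mathrm{bc}^*(Q^\lambda)$.

We use the following rule. If $j\ge2$ and $x_{1,j-1}=\dots=x_{v-1,j-1}=0$ on a subproblem of $Q'$, then $x_{vj}\le0$ is a CG cut. Indeed, $x_{vj}=1$ would force $x_{v,j-1}=0$ and hence $\ell_{j-1}\le2^{n-v}-1<\ell_j$. Applying the rule column by column derives all equations $x_{vj}=0$ for $v<j$.

To derive a shifted column inequality, branch on $x(B)-x(S)\le0\ \vee\ x(B)-x(S)\ge1$. In the second child, we have $x(B)=1$ and $x(S)=0$. By induction on $t$, we fix all positions $\langle r,t\rangle$ with $r\le\eta$ and $t\ge c_r$ to zero. For $t=c_r$, the position lies in $S$. For $t>c_r$, each position of column $t-1$ in an earlier row lies above the diagonal or has the form $\langle r',t-1\rangle$ with $r'\le r$. In the latter case $t-1\ge c_r\ge c_{r'}$, so all these positions are already zero and the rule applies. This fixes all of $B$ to zero. The second child is therefore closed after at most $nk$ cuts.

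By Helly's theorem, each leaf and each cut of a proof for $Q^\lambda$ depends on only $O(nk)$ inequalities. A proof of size $s$ thus needs only $O(nks)$ shifted column inequalities. Deriving them first and then running the proof takes $O(n^2k^2s)$ subproblems. □
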